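\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\pen}{\operatorname{pen}}
\allowdisplaybreaks

\title{Sharp Kullback--Leibler oracle inequalities for posterior distributions: unimodal priors and a characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
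On a finite dictionary, exponential weights attain the optimal rate of aggregation with leading constant one only through their mean, and only in expectation. We show that both restrictions come from the prior. Consider a misspecified generalized linear model with arbitrary design and variance bounded above and below, and take any prior with independent unimodal coordinates. At a temperature that does not depend on the prior, the design or the dimension, the posterior mean, a single posterior draw and the mean-field variational approximation all satisfy oracle inequalities with leading constant one and exponential tails. The proof rests on a dimension-free Brunn--Minkowski inequality for products of unimodal laws. In the Gaussian model we also give a necessary and sufficient condition for an arbitrary prior to have such an oracle inequality. Finally, we show that the lower bound on the variance cannot be dropped.
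\end{abstract}

\section{Introduction}

In aggregation, one wants to predict nearly as well as the best member of a given class without assuming that the class contains the truth. An oracle inequality is \emph{sharp} when the risk of that member enters with constant one. This matters under misspecification, because the approximation error can be of order $n$ while the estimation error is logarithmic. For generalized linear models (GLMs) and the Kullback--Leibler (KL) risk, the problem was studied by \citet{rigollet} and \citet{ag}.

Exponentially weighted aggregation (EWA) uses the posterior $\hat\rho_\eta$ obtained from a prior $\pi$ and the likelihood raised to a power $\eta$. In Gaussian regression with true mean $\theta^0$ and $\eta\le1/2$, the posterior mean $\hat\theta$ satisfies
\begin{equation}\label{eq:LB}
\E\,\K(\theta^0\|\hat\theta)\le\inf_Q\Big\{\E_{\theta\sim Q}\K(\theta^0\|\theta)+\frac{\K(Q\|\pi)}{\eta}\Big\}
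\end{equation}
for every prior \citep{lb,dt08}. This bound has two well-known limitations. First, for the uniform prior on a finite dictionary it has no high-probability counterpart \citep{drz}. In random design, the failure in probability occurs at every temperature \citep{lm,hrw}. Second, the mean cannot be replaced by a draw, since rules that select one element of a dictionary are suboptimal \citep{rt}.

Existing oracle inequalities for the posterior itself therefore give something up. \citet{gvz} allow arbitrary designs and sparsity structures, with leading constant $1+\delta$. \citet{ar} treat tempered posteriors and their variational approximations, with a R\'enyi divergence on the left-hand side and a KL divergence on the right. Sharp bounds are known under convexity: either the comparator minimizes the risk over a convex parameter space \citep{al,bpy}, or the prior is log-concave \citep{dgp}. Heavy-tailed sparsity priors, compared with the best sparse vector, fall in neither case.

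Our starting point is \citet{mai}, who states that in a GLM the posterior under a scaled Student prior satisfies a sharp sparsity oracle inequality for its integrated KL risk, with high probability. That statement assumes only an upper bound on the variance, and in this form it is false (Proposition \ref{prop:logistic}). It does, however, raise a basic question that the negative results above leave open: \emph{for which priors does the posterior itself satisfy a sharp oracle inequality in deviation?}

We give two answers.
\begin{itemize}
\item Every prior with independent unimodal coordinates does, for every design, with constants that do not depend on the prior (Theorem \ref{thm:main}). No smoothness, symmetry, moment or sparsity condition is required. In particular, \eqref{eq:LB} holds with high probability for these priors, up to the constants in the remainder and in the temperature. The result extends to mean-field variational approximations and to random design.
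\item In the Gaussian model, an arbitrary prior does so at all noise levels if and only if it has an \emph{averaging property}: the average of two predictors must be cheaper, in a precise sense, than a coin toss between them (Theorem \ref{thm:char}). The constants in both directions are free of the dimension.
\end{itemize}
The first answer comes from a geometric inequality that appears to be new (Theorem \ref{thm:BM}). For any product $\pi$ of unimodal laws, in any dimension, and all Borel sets $A,B$,
\begin{equation}\label{eq:BMsets}
\pi\Big(\frac{A+B}2\Big)\ge\big(\pi(A)\,\pi(B)\big)^{15}.
\end{equation}
With exponent $1/2$, this would be the Brunn--Minkowski inequality for log-concave measures. We show that for aggregation a constant exponent, in the entropic form of the inequality, is enough.

Section \ref{sec:setup} describes the model and the procedures. The results are stated and discussed in Section \ref{sec:results} and proved in Section \ref{sec:proof}.

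\section{Setup and notation}\label{sec:setup}

\subsection{Setup}
The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density
\[
\exp\Big\{\frac{y\theta^0_i-b(\theta^0_i)}a+c(y,a)\Big\},
\]
where $a>0$ is known and $\theta^0\in\R^n$ is not. Given a deterministic matrix $X\in\R^{n\times p}$ with columns $X_j$, we approximate $\theta^0$ by vectors $\theta_\beta=X\beta$. We never assume that $\theta^0$ has this form. We fix a closed interval $\Theta$ in the interior of the natural parameter space and a closed convex set $\C\subseteq\{\beta\in\R^p:\theta_\beta\in\Theta^n\}$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

\subsection{Kullback--Leibler risk}
We write $\K(P\|Q)$ for the KL divergence between probability measures, and $\K(\theta\|\theta')$ for the divergence between the laws of $Y$ under two parameters. The risk and the empirical risk are
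\[
R(\beta)=\K(\theta^0\|\theta_\beta),\qquad
\hat R(\beta)=\frac1a\sum_{i=1}^n\big[b((X\beta)_i)-Y_i(X\beta)_i\big].
\]
With $\xi=Y-\E Y$, they are related by
\begin{equation}\label{eq:noise}
R(\beta)-R(\beta')=\hat R(\beta)-\hat R(\beta')+\tfrac1a\langle\xi,\theta_\beta-\theta_{\beta'}\rangle .
\end{equation}

\subsection{EWA with a unimodal prior}
For a prior $\pi$ on $\R^p$ with $\pi(\C)>0$ and for $\eta>0$, let
\[
\hat\rho_\eta(\ud\beta)\propto e^{-\eta\hat R(\beta)}\,\mathbf 1_\C(\beta)\,\pi(\ud\beta).
\]
The choice $\eta=1$ gives the ordinary posterior.

\begin{defn}
A law on $\R$ is \emph{unimodal} if it can be written $w\delta_{x_0}+h(x)\,\ud x$, where $w\in[0,1]$ and $h$ is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$. A \emph{unimodal product} is a measure $\pi_1\otimes\dots\otimes\pi_p$ with unimodal factors.
\end{defn}

Every scale mixture of centered normal laws is unimodal. This includes the Student, Cauchy, Laplace and horseshoe laws, at any fixed scale. Spike-and-slab laws with a slab unimodal at zero are also included. Since $X$ is arbitrary, our results cover all linear images of unimodal products, such as series priors with independent heavy-tailed coefficients.

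To treat variational approximations at the same time, let $\F$ denote either the set of all probability measures carried by $\C$, or the set of all product probability measures carried by $\C$. For $P\in\F$ put
\[
\gap(P)=\K(P\|\hat\rho_\eta)-\inf_{P'\in\F}\K(P'\|\hat\rho_\eta).
\]
In the first case the gap vanishes at $\hat\rho_\eta$. In the second it vanishes at any mean-field variational approximation of $\hat\rho_\eta$.

\section{Main results}\label{sec:results}

\subsection{Assumption}

\begin{assume}\label{ass}
There are constants $0<L\le U$ such that $L\le b''\le U$ on $\Theta$, and such that $b$ is finite with $b''\le U$ on each interval $\theta^0_i+(\Theta-\Theta)$. We put $v=U/L$.
\end{assume}

This is implied by Assumption (A) of \citet{ag}. It holds for Gaussian responses with $\Theta=\R$ and $v=1$, for binary responses with $\Theta$ bounded, and for Poisson responses with $\Theta$ and $\theta^0$ bounded. Without a lower bound on $b''$, no distribution on $\beta$ can have small risk, even when the model is correct.

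\begin{prop}\label{prop:logistic}
Consider logistic regression with $p=2$ and $n\ge12$. There is a design with $\|X\|_F\le2n$ such that, for every data-dependent probability measure $\hat\rho$ on $\R^2$, one of the two parameters $\theta^0=X_1$, $\theta^0=X_2$ satisfies
\[
\mathbb P\big(\E_{\hat\rho}R\ge n/60\big)\ge1/8 .
\]
\end{prop}

Theorems 1 and 3 of \citet{mai} would give a bound of order $\log n$ here, so they cannot hold as stated. Related lower bounds for proper logistic regression in random design are due to \citet{hkl}.

\subsection{Bounds in high probability and in expectation}

For a probability measure $Q$ on $\C$, put
\[
\bar\theta_Q=\E_Q\theta_\beta,\qquad V(Q)=\frac La\,\E_Q\|\theta_\beta-\bar\theta_Q\|^2 .
\]
We have not tried to optimize the numerical constants below.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\pi$ be any unimodal product and let $0<\eta\le1/(464v)$. Fix $\varepsilon\in(0,1)$ and $Q\in\F$ with $\E_QR+\K(Q\|\pi)<\infty$. With probability at least $1-\varepsilon$, every $P\in\F$ with finite gap satisfies
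\begin{align}
\E_PR&\le\E_QR+\frac{3\K(Q\|\pi)+4\gap(P)}{2\eta}+232v\log\frac1\varepsilon+\frac{V(Q)}{232},\label{eq:draw}\\
\K(\theta^0\|\bar\theta_P)&\le\E_QR+\frac{3\K(Q\|\pi)+4\gap(P)}{2\eta}+232v\log\frac1\varepsilon .\label{eq:mean}
\end{align}
\end{theorem}

Since the bound is uniform in $P$, it also controls the tails of the posterior.

\begin{cor}\label{cor:tail}
Under the conditions of Theorem \ref{thm:main}, let
\[
\mathfrak B=\inf_Q\Big\{\E_QR+\frac{V(Q)}{232}+\frac{3\K(Q\|\pi)}{2\eta}\Big\},
\]
where $Q$ ranges over the probability measures on $\C$ with $\E_QR<\infty$. Then $\E\,\E_{\hat\rho_\eta}R\le\mathfrak B+232v$. Moreover, with probability at least $1-\varepsilon$,
\[
\hat\rho_\eta\Big(\beta:\ R(\beta)>\mathfrak B+232v\log\frac1\varepsilon+\frac{2t}\eta\Big)\le e^{-t}\qquad\text{for all }t>0 .
\]
\end{cor}

\begin{rmk}
For $P=\hat\rho_\eta$, inequality \eqref{eq:mean} is the deviation form of \eqref{eq:LB}. Passing from the mean to a draw costs only the term $V(Q)/232$. This term does not involve the approximation error. It is dominated by a quantity already present in the bound, because $V(Q)/2\le\E_QR-\K(\theta^0\|\bar\theta_Q)$.
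\end{rmk}

\begin{rmk}
\citet{ar} point out that their Theorem 2.7 is not sharp because its two sides use different divergences. For the models and priors considered here, \eqref{eq:draw} has the KL risk on both sides with constant one, both for the tempered posterior and for its mean-field approximation. The gap term also accounts for inexact sampling or optimization.
\end{rmk}

\begin{rmk}
Some tempering is needed for a statement about all unimodal products. Take Gaussian responses with $a=1$, $X=I_n$, $\theta^0=0$, $\eta=1$ and $\pi_j=(1-\frac1n)\delta_0+\frac1n\nu$, where $\nu$ is uniform on $[0,\sqrt{\log n}]$. The normalizer $Z(y)=\int e^{xy-x^2/2}\pi_j(\ud x)$ is at most $2$ for $|y|\le\sqrt{2\log n}$. Hence
\[
\E\,\E_{\hat\rho_1}R=\int\frac{x^2}2\,\E_{y\sim N(x,1)}\Big[\frac1{Z(y)}\Big]\nu(\ud x)\ge(1-o(1))\frac{\log n}{12},
\]
whereas $Q=\delta_0$ has $\E_QR=V(Q)=0$ and $\K(Q\|\pi)\le2$. For sufficiently sparse priors, $\eta=1$ is allowed; see Corollary \ref{cor:sparse}.
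\end{rmk}

\subsection{A midpoint inequality for unimodal products}

The prior enters the proof of Theorem \ref{thm:main} only through the next result.

\begin{theorem}\label{thm:BM}
Let $\pi$ be a unimodal product on $\R^p$. Any two probability measures $P,Q$ on $\R^p$ have a coupling $(\beta,\beta')$ such that the law $M$ of $(\beta+\beta')/2$ satisfies
\[
\K(M\|\pi)\le15\,\big[\K(P\|\pi)+\K(Q\|\pi)\big].
\]
If $P$ and $Q$ are product measures, $M$ can be taken to be a product measure.
\end{theorem}

Taking $P=\pi(\cdot\,|A)$ and $Q=\pi(\cdot\,|B)$ gives \eqref{eq:BMsets}.

\begin{rmk}
For log-concave $\pi$, the inequality holds with $1/2$ in place of $15$, by the displacement convexity of entropy \citep{mccann}. \citet{lmnz} prove a Brunn--Minkowski inequality for products of symmetric decreasing densities, restricted to unconditional sets. Theorem \ref{thm:BM} places no restriction on $P$ and $Q$. This is essential here, since $P$ will be a posterior under an arbitrary design.
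\end{rmk}

\begin{rmk}
Comparing an estimator with a midpoint to gain a negative quadratic term is a classical idea. It underlies the role of convexity in \citet{lbw}, the star algorithm of \citet{audibert}, and the offset inequalities of \citet{lrs} and \citet{krv}. In those works the class is convex, or the estimator is designed to produce that term. Theorem \ref{thm:BM} shows that the posterior produces it without any modification. The rest of the proof is the PAC-Bayesian method \citep{catoni}.
\end{rmk}

\subsection{A necessary and sufficient condition on the prior}

In this subsection $Y\sim N(\theta^0,\sigma^2I_n)$, so that $\K(\theta^0\|\theta)=\|\theta-\theta^0\|^2/(2\sigma^2)$, and $\pi$ is an \emph{arbitrary} probability measure for $\theta\in\R^n$. Write
\[
\ell_y(\theta)=\tfrac12\|y-\theta\|^2,\qquad\rho_{\lambda,y}(\ud\theta)\propto e^{-\lambda\ell_y(\theta)}\pi(\ud\theta).
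\]
The posterior with likelihood power $\eta$ is $\rho_{\lambda,Y}$ with $\lambda=\eta/\sigma^2$. For a law $Q$ with finite second moment, let $\bar Q$ be its mean and $\Var(Q)=\E_Q\|\theta-\bar Q\|^2$. We measure the complexity of a comparator $u\in\R^n$ by
\[
c_\lambda(u)=1+\sup_{y\in\R^n}\Big\{-\log\int e^{-\lambda[\ell_y(\theta)-\ell_y(u)]}\pi(\ud\theta)\Big\}\in[1,\infty].
\]
This is the usual PAC-Bayesian remainder. Indeed, Lemma \ref{lem:DV} below gives
\begin{equation}\label{eq:cprimal}
c_\lambda(u)\le1+\inf\Big\{\K(Q\|\pi)+\frac\lambda2\Var(Q):\ \bar Q=u\Big\},
\end{equation}
and equality holds by the entropy representation of the Cram\'er transform \citep{dv}. Our proofs do not use the equality.

\begin{defn}
Let $\eta_0>0$ and $C\ge1$. The prior $\pi$ is \emph{$(\eta_0,C)$-sharp} if, for all $\sigma>0$, $\eta\in(0,\eta_0]$, $\theta^0,u\in\R^n$ and $t\ge0$, with $\lambda=\eta/\sigma^2$,
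\[
\mathbb P\Big\{\E_{\theta\sim\rho_{\lambda,Y}}\K(\theta^0\|\theta)>\K(\theta^0\|u)+C\Big(\frac{c_\lambda(u)}\eta+t\Big)\Big\}\le e^{-t}.
\]
\end{defn}

\begin{defn}
Let $\gamma\in(0,1)$. The prior $\pi$ is \emph{$\gamma$-averaging} if, for all $\lambda>0$, all $u\in\R^n$ and all $P$ with finite second moment, the mixture $N=\frac12(P+\delta_u)$ satisfies
\begin{equation}\label{eq:avg}
c_\lambda(\bar N)\le(1-\gamma)\frac\lambda2\Var(N)+\frac1\gamma\big[\K(P\|\pi)+c_\lambda(u)\big].
\end{equation}
\end{defn}

With $1$ in place of $1-\gamma$, inequality \eqref{eq:avg} holds for every prior: one reaches the mean $\bar N$ by tossing a coin between $P$ and a law centered at $u$. The averaging property asks that a fixed fraction of the resulting variance can be saved at a proportional cost in complexity. It involves neither the data nor $\theta^0$.

\begin{theorem}\label{thm:char}
Let $\pi$ be any probability measure on $\R^n$.
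\begin{enumerate}
\item[(i)] If $\pi$ is $\gamma$-averaging, then it is $(\gamma^2/24,\,12/\gamma^2)$-sharp.
\item[(ii)] If $\pi$ is $(\eta_0,C)$-sharp, then it is $\gamma$-averaging with $\gamma=\frac14\min\{\eta_0,1/(4C)\}$.
\end{enumerate}
\end{theorem}

Thus a family of priors, in any dimensions, is sharp with common constants exactly when it is averaging with a common constant. The criterion also applies to hierarchical priors, which Theorem \ref{thm:main} does not cover in general.

\begin{rmk}
A sharp prior has convex support, which accounts for the failure on finite dictionaries. Indeed, suppose that some $y$ has two nearest points $u_1\ne u_2$ in the support. Let $P$ and $Q$ be $\pi$ conditioned on the balls of radius $r$ around them, and apply \eqref{eq:avg} with $u=\bar Q$. Bound $c_\lambda(\bar N)$ from below using this $y$, and $c_\lambda(u)$ from above using \eqref{eq:cprimal}. Dividing by $\lambda$ and letting $\lambda\to\infty$, then $r\to0$, gives $\|u_1-u_2\|^2/8\le(1-\gamma)\|u_1-u_2\|^2/8$, a contradiction. So nearest points are unique, and the support is convex by the Bunt--Motzkin theorem.
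\end{rmk}

\subsection{Examples}

\paragraph{Sparse aggregation.}
We return to the GLM. Let $\pi=\mu^{\otimes p}$, where $\mu=w\delta_0+h(x)\,\ud x$ is symmetric and unimodal at $0$. For $\delta>0$ put $q=\mu(|x|>\delta)$, $\C_\delta=\{\beta:\beta+[-\delta,\delta]^p\subseteq\C\}$ and
\[
\pen(\beta)=1+\sum_{j:\beta_j\ne0}\log\frac1{2\delta\,h(|\beta_j|+\delta)} .
\]

\begin{cor}\label{cor:sparse}
Let Assumption \ref{ass} hold. Each of the following bounds holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] If $q\le1/(2p)$, $U\delta^2\|X\|_F^2\le a$ and $\eta\le1/(464v)$, then
\[
\E_{\hat\rho_\eta}R\le\inf_{\beta\in\C_\delta}\Big\{R(\beta)+\frac2\eta\pen(\beta)\Big\}+232v\log\frac1\varepsilon .
\]
\item[(ii)] If $q\le(2p)^{-937v}$, $Up^2\delta^2\max_j\|X_j\|^2\le a$ and $b''\le U$ on $\R$, then the ordinary posterior satisfies
\[
\E_{\hat\rho_1}R\le\inf_{\beta\in\C_\delta}\Big\{R(\beta)+3\pen(\beta)+468v(\|\beta\|_0+1)\log(2p)\Big\}+468v\log\frac e\varepsilon .
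\]
\end{enumerate}
The same bounds hold for the mean-field approximations of these posteriors.
\end{cor}

For the Student prior $h(x)\propto(\zeta^2+x^2)^{-2}$ of \citet{dt12} and $\delta\ge\zeta$, one has
\[
q\le\tfrac12(\zeta/\delta)^3,\qquad
\pen(\beta)\le1+4\|\beta\|_0\log\Big(1+\frac{\|\beta\|_\infty+\delta}\zeta\Big).
\]
Take $\zeta=1/(np\|X\|)$ as in \citet{mai}, and $\delta=p^{1/3}\zeta$. Then (i) applies as soon as $n\ge U/a$. Against bounded $p_0$-sparse vectors in $\C_\delta$, it gives a remainder of order $p_0\log(2p+np\|X\|)$, with no condition on the design. By (ii), the same order is attained without tempering once $\zeta$ is divided by a sufficiently large fixed power of $2p$.

With a spike-and-slab prior, a posterior draw selects a single model. By Corollary \ref{cor:tail}, averaging over models is therefore not needed to obtain leading constant one in sparse aggregation. This does not contradict the lower bounds for selectors, because the selected model may be larger than the comparator.

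\paragraph{Random design.}
Let $(x_i,Y_i)_{i\le n}$ be i.i.d. Let $\ell(y,\cdot)$ be $\Lambda$-Lipschitz and $L$-strongly convex on a closed interval $\Theta$ for every $y$, with $\ell(Y_1,t)$ integrable for $t\in\Theta$. Let $\C$ be a closed convex set such that $x^\top\beta\in\Theta$ for all $\beta\in\C$ and all $x$ in the support of $x_1$.

\begin{theorem}\label{thm:random}
In this setting, the assertion \eqref{eq:draw} of Theorem \ref{thm:main} holds for every unimodal product $\pi$ and $0<\eta\le1/(464v)$, with
\[
\hat R(\beta)=\sum_{i=1}^n\ell(Y_i,x_i^\top\beta),\qquad R=\E\hat R,\qquad v=\frac{4\Lambda^2}L,\qquad V(Q)=L\sum_{i=1}^n\Var_{\beta\sim Q}(x_i^\top\beta).
\]
\end{theorem}

No Bernstein condition is assumed, and $Q$ need not be close to the minimizer of $R$.

\section{Proof}\label{sec:proof}

We use the following standard facts; see \citet{catoni}. The first is the Donsker--Varadhan inequality. The second follows from it by Fubini's theorem and Markov's inequality.

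\begin{lemma}\label{lem:DV}
Let $\pi$ be a probability measure and let $f$ be measurable with values in $[-\infty,\infty)$.
\begin{enumerate}
\item[(a)] If $f$ is $P$-integrable, then $\E_Pf\le\K(P\|\pi)+\log\E_\pi e^f$.
\item[(b)] If $f$ is random and jointly measurable, with $\E e^{f(\beta)}\le1$ for every $\beta$, then with probability at least $1-\varepsilon$ we have $\E_Pf\le\K(P\|\pi)+\log(1/\varepsilon)$ for all $P$ that integrate $f$.
\end{enumerate}
\end{lemma}

Throughout, $K_P$ stands for $\K(P\|\pi)$.

\subsection{Proof of Theorem \ref{thm:BM}}

We may assume that $K_P$ and $K_Q$ are finite.

\emph{Step 1: elementary inequalities.} For $t\ge0$ let $\phi(t)=t\log t-t+1$ and $\Psi(t)=\phi(1+t)$. The function $\Psi$ is convex and increasing, with $\Psi(0)=0$. Its square root is concave: with $z=\log(1+t)$, the condition $2\Psi\Psi''\le(\Psi')^2$ reads $2(z-1+e^{-z})\le z^2$, which holds for $z\ge0$. Hence $\sqrt\Psi$ is subadditive, and in particular $\Psi(2t)\le4\Psi(t)$. For $t,r\ge0$ we also have
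\begin{equation}\label{eq:phi}
\Psi(|t-1|)\le\phi(t),\qquad\sqrt{\phi(t+r)}\le\sqrt{\phi(t)}+\sqrt{\Psi(r)}.
\end{equation}
The first inequality holds because $\phi(1)=\phi'(1)=0$ and $\phi''$ is decreasing. For $t\ge1$, the second is the subadditivity of $\sqrt\Psi$. For $t<1$, we have $t\le t+r\le1+r$, so convexity gives $\phi(t+r)\le\max\{\phi(t),\Psi(r)\}$.

For a function $r\ge0$ put $[r]=(\int\Psi(r)\,\ud\pi)^{1/2}$. This functional is monotone, and it is subadditive by Minkowski's inequality.

\emph{Step 2: dimension one.} After a translation, $\pi=w\delta_0+h(x)\,\ud x$ has its mode at $0$. Set $h(0)=+\infty$. Let $f,g$ be the densities of $P,Q$ with respect to $\pi$, and put
\[
f_+=(f-g)_+,\qquad g_+=(g-f)_+,\qquad\tau=\int f_+\,\ud\pi=\int g_+\,\ud\pi .
\]
If $\tau=0$, take $\beta=\beta'$. Otherwise, use the coupling that places $(f\wedge g)\pi$ on the diagonal and adds $\Gamma=\tau^{-1}(f_+\pi)\otimes(g_+\pi)$. Then $M=(f\wedge g)\pi+M'$, where $M'$ is the image of $\Gamma$ under $(x,y)\mapsto m=(x+y)/2$.

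Let
\[
S=\Big\{(x,y):\ x\ne0,\ h(x)\le h\Big(\frac{x+y}2\Big)\Big\}.
\]
If $x\ne y$, then $(x,y)\in S$ or $(y,x)\in S$. Indeed, if $m\ne0$, one endpoint lies beyond $m$ on the same side of $0$, and $h$ is no larger there than at $m$. If $m=0$, both endpoints are nonzero and either will do. Since $f_+g_+=0$, the measure $\Gamma$ does not charge the diagonal. Hence $M'\le M_1+M_2$, where $M_1$ and $M_2$ are the images of the restrictions of $\Gamma$ to $S$ and to its transpose.

Fix $y$ and write $x=2m-y$. The image of $\mathbf 1_S(x,y)f_+(x)\pi(\ud x)$ under $x\mapsto m$ has Lebesgue density $2\,\mathbf 1_S(x,y)f_+(x)h(x)$, which vanishes wherever $h(m)=0$. Its density with respect to $\pi$ is therefore
\[
r_y(m)=2f_+(x)\,\omega(m),\qquad\omega(m)=\mathbf 1_S(x,y)\frac{h(x)}{h(m)}\in[0,1],
\]
where we set $\omega(m)=0$ if $m=0$, if $h(m)=0$ or if $(x,y)\notin S$. By convexity, $\Psi(\omega t)\le\omega\Psi(t)$ for $\omega\in[0,1]$. Since $\ud m=\ud x/2$,
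\[
[r_y]^2\le\int\Psi(2f_+(x))\,\omega(m)h(m)\,\ud m\le\frac12\int\Psi(2f_+(x))\,h(x)\,\ud x\le2[f_+]^2 .
\]
The density $r_1$ of $M_1$ is the average of $r_y$ over $y\sim\tau^{-1}g_+\pi$. Jensen's inequality gives $[r_1]^2\le2[f_+]^2$. In the same way, $M_2$ has a density $r_2$ with $[r_2]^2\le2[g_+]^2$.

It follows that $M'$ has a density $r\le r_1+r_2$. We have $[f_+]^2+[g_+]^2=[\,|f-g|\,]^2$ and $|f-g|\le|f-1|+|g-1|$. Together with the first part of \eqref{eq:phi}, this gives
\[
[r]\le\sqrt2\,([f_+]+[g_+])\le2\,[\,|f-g|\,]\le2\big(\sqrt{K_P}+\sqrt{K_Q}\big)\le\sqrt{8(K_P+K_Q)} .
\]
Finally, $\phi(f\wedge g)\le\phi(f)+\phi(g)$. The second part of \eqref{eq:phi} and Minkowski's inequality yield
\[
\sqrt{K_M}=\Big(\int\phi(f\wedge g+r)\,\ud\pi\Big)^{1/2}\le(1+\sqrt8)\sqrt{K_P+K_Q},
\]
and $(1+\sqrt8)^2<15$.

\emph{Step 3: tensorization.} We couple one coordinate at a time, as in \citet{marton} and \citet{talagrand}. Let $P_j(\cdot\,|\beta_{<j})$ and $Q_j(\cdot\,|\beta'_{<j})$ be the conditional laws of the $j$th coordinate under $P$ and $Q$. They have jointly measurable densities with respect to $\pi_j$. Given $(\beta_{<j},\beta'_{<j})$, draw $(\beta_j,\beta'_j)$ from the coupling of these two laws constructed in Step 2, which depends measurably on the densities. Then $\beta\sim P$ and $\beta'\sim Q$.

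Let $m=(\beta+\beta')/2$. By the chain rule, the convexity of $\K(\cdot\|\pi_j)$ and Step 2,
\begin{align*}
K_M&=\sum_j\E\,\K\big(\mathrm{Law}(m_j|m_{<j})\,\|\,\pi_j\big)
\le\sum_j\E\,\K\big(\mathrm{Law}(m_j|\beta_{<j},\beta'_{<j})\,\|\,\pi_j\big)\\
&\le15\sum_j\E\Big[\K\big(P_j(\cdot\,|\beta_{<j})\|\pi_j\big)+\K\big(Q_j(\cdot\,|\beta'_{<j})\|\pi_j\big)\Big]=15(K_P+K_Q).
\end{align*}
If $P$ and $Q$ are products, the pairs $(\beta_j,\beta_j')$ are independent, so $M$ is a product. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:tail}}

The main step is deterministic.

\begin{lemma}\label{lem:offset}
Let $\pi$ be a unimodal product and let $\eta>0$. Suppose that $\hat R$ is bounded below on $\C$ and that, for a seminorm $\|\cdot\|_*$ on $\R^p$,
\begin{equation}\label{eq:sc}
\hat R\Big(\frac{\beta+\beta'}2\Big)\le\frac{\hat R(\beta)+\hat R(\beta')}2-\frac18\|\beta-\beta'\|_*^2,\qquad\beta,\beta'\in\C .
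\end{equation}
Let $P,Q\in\F$ be such that $\E_P\hat R$, $\E_Q\hat R$, $K_P$ and $K_Q$ are finite. Then they have a coupling for which $D=\E\|\beta-\beta'\|_*^2$ satisfies
\begin{equation}\label{eq:offset}
\E_P\hat R-\E_Q\hat R+\frac D{232}+\frac{K_P}{2\eta}\le\frac{3K_Q+4\gap(P)}{2\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G(P')=\eta\E_{P'}\hat R+K_{P'}$. It differs from $\K(P'\|\hat\rho_\eta)$ by a constant, so $G(P)\le G(P')+\gap(P)$ for all $P'\in\F$. Put $\Delta=\E_P\hat R-\E_Q\hat R$. The choice $P'=Q$ gives
\begin{equation}\label{eq:first}
\eta\Delta+K_P\le K_Q+\gap(P).
\end{equation}
Now take the coupling of Theorem \ref{thm:BM}. The midpoint law $M$ is carried by the convex set $\C$, and it is a product when $P$ and $Q$ are. Hence $M\in\F$. By \eqref{eq:sc},
\[
G(M)\le\frac\eta2\big(\E_P\hat R+\E_Q\hat R\big)-\frac{\eta D}8+15(K_P+K_Q).
\]
The choice $P'=M$ therefore gives
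\begin{equation}\label{eq:second}
\eta\Delta+\frac{\eta D}4\le28K_P+30K_Q+2\gap(P).
\end{equation}
Adding $\frac{57}{58}$ of \eqref{eq:first} to $\frac1{58}$ of \eqref{eq:second}, we obtain
\[
\eta\Delta+\frac{\eta D}{232}+\frac{K_P}2\le\frac32K_Q+\frac{59}{58}\gap(P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\theta\in\R^n$ write $|\theta|^2=\frac La\|\theta\|^2$, and let $\|\beta\|_*=|X\beta|$. As functions of $\theta_\beta\in\Theta^n$, both $R$ and $\hat R$ are $1$-strongly convex for $|\cdot|$. Hence $\hat R$ is bounded below and \eqref{eq:sc} holds. Strong convexity also shows that $\theta_\beta$ has a finite second moment under $Q$ and under every $P$ with finite gap. In view of \eqref{eq:noise}, Lemma \ref{lem:offset} applies.

Let $s=1/(232v)$. For $\beta\in\C$, the entries of $d=\theta_\beta-\bar\theta_Q$ lie in $\Theta-\Theta$. Assumption \ref{ass} then gives
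\[
\log\E e^{s\langle\xi,d\rangle/a}=\frac1a\sum_i\big[b(\theta^0_i+sd_i)-b(\theta^0_i)-sd_ib'(\theta^0_i)\big]\le\frac{vs^2}2|d|^2 .
\]
Apply Lemma \ref{lem:DV}(b) with $f=s\langle\xi,d\rangle/a-vs^2|d|^2/2$ on $\C$ and $f=-\infty$ elsewhere. With probability at least $1-\varepsilon$, for all $P$ with finite gap,
\[
\frac1a\langle\xi,\bar\theta_P-\bar\theta_Q\rangle\le\frac W{464}+232v\Big(K_P+\log\frac1\varepsilon\Big),\qquad W=\E_P|\theta_\beta-\bar\theta_Q|^2 .
\]
Add this to \eqref{eq:offset}, and use \eqref{eq:noise} and $232v\le1/(2\eta)$. The result is
\begin{equation}\label{eq:master}
\E_PR-\E_QR\le\frac{W-2D}{464}+\frac{3K_Q+4\gap(P)}{2\eta}+232v\log\frac1\varepsilon .
\end{equation}
The triangle inequality under the coupling gives $W\le2D+2V(Q)$, which proves \eqref{eq:draw}.

For \eqref{eq:mean}, Jensen's inequality gives $W=V(P)+|\bar\theta_P-\bar\theta_Q|^2\le V(P)+D$, and strong convexity gives $\K(\theta^0\|\bar\theta_P)\le\E_PR-V(P)/2$. Substituting both bounds in \eqref{eq:master} completes the proof.
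\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Assume $\mathfrak B<\infty$, and let $\F$ be the set of all probability measures on $\C$. Choose $Q$ within $1/k$ of the infimum, and put $B_k=\mathfrak B+1/k+232v\log(1/\varepsilon)$. On the event of Theorem \ref{thm:main} we have $\E_{\hat\rho_\eta}R\le B_k$.

On the same event, suppose that $A=\{R>B_k+2t/\eta\}$ has positive posterior mass. Then $P=\hat\rho_\eta(\cdot\,|A)$ has gap $\log(1/\hat\rho_\eta(A))$, and \eqref{eq:draw} forces this gap to be at least $t$. Hence $\hat\rho_\eta(A)\le e^{-t}$.

The events on which these conclusions hold decrease with $k$, so we may let $k\to\infty$. Integrating the tail bound for $\E_{\hat\rho_\eta}R$ gives the bound in expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}

Both properties are invariant under translations of $\pi$, so in each part it suffices to treat $u=0$. Write $c_\lambda=c_\lambda(0)$ and
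\[
\Phi(z,\lambda)=\log\int e^{\langle z,\theta\rangle-\lambda\|\theta\|^2/2}\,\pi(\ud\theta),\qquad z\in\R^n,\ \lambda>0 .
\]
This function is finite and smooth. Substituting $z=\lambda y$ in the definition of $c_\lambda$ gives
\begin{equation}\label{eq:cdual}
c_\lambda(m)=1+\sup_z\Big\{\langle z,m\rangle-\frac\lambda2\|m\|^2-\Phi(z,\lambda)\Big\}.
\end{equation}
For $\lambda\le\lambda'$ we have
\begin{equation}\label{eq:cmono}
c_\lambda\le c_{\lambda'}\le(\lambda'/\lambda)\,c_\lambda .
\end{equation}
The first inequality follows from \eqref{eq:cdual}, and the second from Jensen's inequality in the definition of $c_\lambda$. So $c_\lambda$ is finite for all $\lambda$ or for none. In the latter case there is nothing to prove.

\begin{proof}[Proof of (i)]
Let $\rho=\rho_{\lambda,Y}$, $\Delta=\lambda[\E_\rho\ell_Y-\ell_Y(0)]$ and $W=\lambda\E_\rho\|\theta\|^2$. For every $m\in\R^n$,
\[
\Delta+K_\rho=-\Phi(\lambda Y,\lambda)\le\lambda[\ell_Y(m)-\ell_Y(0)]+c_\lambda(m).
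\]
The choice $m=0$ gives $\Delta+K_\rho\le c_\lambda$. Next take $m=\bar N$ with $N=\frac12(\rho+\delta_0)$. Then
\[
\lambda[\ell_Y(\bar N)-\ell_Y(0)]=\frac\Delta2-\frac\lambda2\Var(N),\qquad
\lambda\Var(N)=\frac W2-\frac\lambda4\|\bar\rho\|^2\ge\frac W4 ,
\]
so \eqref{eq:avg} gives $\Delta+\gamma W/4\le2(K_\rho+c_\lambda)/\gamma$. Combining the two bounds with weights $1-\gamma/6$ and $\gamma/6$ yields
\begin{equation}\label{eq:offG}
\Delta+\frac{\gamma^2}{24}W+\frac{K_\rho}2\le\frac43c_\lambda .
\end{equation}

Recall that $\xi=Y-\theta^0$ and $\lambda\sigma^2=\eta$. Apply Lemma \ref{lem:DV}(b) to $f(\theta)=s\lambda\langle\xi,\theta\rangle-s^2\eta\lambda\|\theta\|^2/2$ with $s=\gamma^2/(12\eta)$. Note that $s\ge2$, because $\eta\le\gamma^2/24$. With probability at least $1-e^{-t}$,
\[
\lambda\langle\xi,\bar\rho\rangle\le\frac{\gamma^2}{24}W+\frac{K_\rho}2+\frac{12\eta t}{\gamma^2}.
\]
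On this event, \eqref{eq:offG} gives
\[
\eta\big[\E_\rho\K(\theta^0\|\theta)-\K(\theta^0\|0)\big]=\Delta+\lambda\langle\xi,\bar\rho\rangle\le\frac43c_\lambda+\frac{12\eta t}{\gamma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\eta=\min\{\eta_0,1/(4C)\}\le1/4$. Let $\nu_{z,\lambda}$ be the probability measure proportional to $e^{\langle z,\theta\rangle-\lambda\|\theta\|^2/2}\pi(\ud\theta)$.

\emph{Step 1: a deterministic inequality.} We claim that, for all $z$ and $\lambda$,
\begin{equation}\label{eq:planted}
\E_{\nu_{z,\lambda}}\Big[\Big(1+\frac\eta2\Big)\frac\lambda2\|\theta\|^2-\langle z,\theta\rangle\Big]\le2Cc_\lambda .
\end{equation}
We change the law of the data so that the tempered posterior becomes an exact conditional distribution. This is the planting device of statistical physics; see \citet{zk}. Put
\[
\nu=\nu_{z,\lambda},\qquad m_2=\E_\nu\|\theta\|^2,\qquad\lambda_1=\frac\lambda{1-\eta},\qquad\sigma^2=\frac\eta{\lambda_1},\qquad\theta^0=\frac z{\lambda_1}.
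\]
The excess risk of $\rho_{\lambda_1,y}$ over the comparator $0$ is
\[
\mathcal E(y)=\frac1\eta\,\E_{\rho_{\lambda_1,y}}\Big[\frac{\lambda_1}2\|\theta\|^2-\langle z,\theta\rangle\Big].
\]
Let $T(y)=\mathcal E(y)/C-c_{\lambda_1}/\eta$ and $Y\sim N(\theta^0,\sigma^2I_n)$. Sharpness gives $\mathbb P(T(Y)>t)\le e^{-t}$ for $t\ge0$, hence $\E e^{T(Y)/2}\le2$.

Now let $Y'=Y+\eta\vartheta$, where $\vartheta\sim\nu$ is independent of $Y$. The conditional law of $\vartheta$ given $Y'=y$ has a density with respect to $\pi$ proportional to
\[
\exp\Big\{\langle z,\theta\rangle-\frac\lambda2\|\theta\|^2+\lambda_1\langle y-\theta^0,\theta\rangle-\frac{\eta\lambda_1}2\|\theta\|^2\Big\}
=\exp\Big\{\lambda_1\langle y,\theta\rangle-\frac{\lambda_1}2\|\theta\|^2\Big\}.
\]
This law is $\rho_{\lambda_1,y}$. By the tower property, $\eta\,\E\mathcal E(Y')=\lambda_1m_2/2-\langle z,\bar\nu\rangle$.

By convexity, $\K(\mathrm{Law}(Y')\|\mathrm{Law}(Y))\le\eta^2m_2/(2\sigma^2)=\eta\lambda_1m_2/2$. Lemma \ref{lem:DV}(a), applied to $T/2$, then gives $\E T(Y')\le\eta\lambda_1m_2+2\log2$. That is,
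\[
\frac{\lambda_1}2m_2-\langle z,\bar\nu\rangle\le Cc_{\lambda_1}+C\eta^2\lambda_1m_2+2C\eta\log2 .
\]
Since $\lambda_1=\lambda+\eta\lambda_1$ and $C\eta\le1/4$, it follows that
\[
\frac\lambda2m_2+\frac{\eta\lambda_1}4m_2-\langle z,\bar\nu\rangle\le Cc_{\lambda_1}+\frac{\log2}2\le2Cc_\lambda .
\]
The last step uses $c_{\lambda_1}\le\frac43c_\lambda$, from \eqref{eq:cmono}, and $Cc_\lambda\ge1$. As $\lambda_1\ge\lambda$, this proves \eqref{eq:planted}.

\emph{Step 2: integration.} Let $z_t=e^{-t}z$ and $\lambda(t)=e^{-(1+\eta/2)t}\lambda$ for $t\ge0$. The derivative of $t\mapsto\Phi(z_t,\lambda(t))$ is the left-hand side of \eqref{eq:planted} at $(z_t,\lambda(t))$. It is therefore at most $2Cc_{\lambda(t)}\le2Cc_\lambda$. Integrating over $[0,\log2]$ gives
\[
\Phi\big(z/2,\ 2^{-\eta/2}\lambda/2\big)\le\Phi(z,\lambda)+2Cc_\lambda\log2 .
\]
Let $P$ have a finite second moment and let $N=\frac12(P+\delta_0)$. By Lemma \ref{lem:DV}(a), the left-hand side is at least
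\[
\langle z,\bar N\rangle-2^{-\eta/2}\,\frac\lambda2\,\E_N\|\theta\|^2-K_P .
\]
These two inequalities bound $\langle z,\bar N\rangle-\Phi(z,\lambda)$ uniformly in $z$. By \eqref{eq:cdual},
\begin{align*}
c_\lambda(\bar N)&\le1+\frac\lambda2\Big(2^{-\eta/2}\E_N\|\theta\|^2-\|\bar N\|^2\Big)+K_P+2Cc_\lambda\log2\\
&\le2^{-\eta/2}\,\frac\lambda2\Var(N)+K_P+3Cc_\lambda .
\end{align*}
Finally, $2^{-\eta/2}\le1-\eta/4$ and $3C\le4/\eta$. So \eqref{eq:avg} holds with $\gamma=\eta/4$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sparse}}

Fix $\beta^*\in\C_\delta$ with $\pen(\beta^*)<\infty$. Let $Q$ be the product measure whose $j$th factor is $\mu(\cdot\,|[-\delta,\delta])$ if $\beta^*_j=0$, and is uniform on $\beta_j^*+[-\delta,\delta]$ otherwise. It is carried by $\C$ and has mean $\beta^*$.

The conditions on $q$ and $\delta$ in (ii) imply those in (i). In both cases, therefore, $-p\log(1-q)\le1$ and $\E_Q\|\theta_\beta-\theta_{\beta^*}\|^2\le\delta^2\|X\|_F^2\le a/U$. It follows that
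\begin{equation}\label{eq:Qsparse}
K_Q\le\pen(\beta^*),\qquad V(Q)\le1,\qquad\E_QR\le R(\beta^*)+\tfrac12 .
\end{equation}
Also $\pen\ge1$, because $2\delta h(\delta)\le1$. Part (i) now follows from \eqref{eq:draw}, passing to the infimum as in the proof of Corollary \ref{cor:tail}.

For (ii), we use Lemma \ref{lem:offset} with $\eta=1$ and bound the noise differently. Put $\tilde\xi=\xi/\sqrt{aU}$ and $\tilde X=\sqrt{U/a}\,X$. Then $\E e^{\langle\tilde\xi,x\rangle}\le e^{\|x\|^2/2}$ for all $x\in\R^n$. Let $\Pi_T$ be the orthogonal projection onto the span of $(X_j)_{j\in T}$, and let $g\sim N(0,I_n)$ be independent of $\xi$. We have
\[
\E e^{\|\Pi_T\tilde\xi\|^2/4}=\E e^{\langle\tilde\xi,\Pi_Tg\rangle/\sqrt2}\le\E e^{\|\Pi_Tg\|^2/4}\le2^{|T|/2}.
\]
Since $\sum_T2^{|T|/2}(2p)^{-|T|}\le e$, a union bound shows that, with probability at least $1-\varepsilon$,
\[
\|\Pi_T\tilde\xi\|^2\le4\big(|T|\log(2p)+\log(e/\varepsilon)\big)\qquad\text{for all }T\subseteq\{1,\dots,p\}.
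\]
We work on this event.

For $\beta\in\C$, let $J=\{j:|\beta_j|>\delta\}$ and $H=(|J|+\|\beta^*\|_0+1)\log(2p)+\log(e/\varepsilon)\ge1$. Put $r=\sum_{j\notin J}\beta_j\tilde X_j$. Since $\sum_{j\notin J}|\beta_j|\,\|\tilde X_j\|\le1$, we have $\|r\|\le1$ and $\langle\tilde\xi,r\rangle\le2\sqrt H$. The vector $\tilde X(\beta-\beta^*)-r$ lies in the span of at most $|J|+\|\beta^*\|_0$ columns. Therefore
\[
\frac1a\langle\xi,\theta_\beta-\theta_{\beta^*}\rangle\le2\sqrt H\,\big(\sqrt v\,|\theta_\beta-\theta_{\beta^*}|+2\big)\le\frac{|\theta_\beta-\theta_{\beta^*}|^2}{464}+468vH .
\]

Let $\alpha=936v\log(2p)$. For any $P$, Lemma \ref{lem:DV}(a) gives
\[
\alpha\,\E_P|J|\le K_P+pqe^\alpha\le K_P+\tfrac12 .
\]
Let $P$ have gap zero. Integrate the noise bound under $P$, add \eqref{eq:offset}, and use $\E_P|\theta_\beta-\theta_{\beta^*}|^2\le2D+2V(Q)$. The terms in $D$ and $K_P$ cancel, leaving
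\[
\E_PR\le\E_QR+\frac{V(Q)}{232}+\frac32K_Q+\frac14+468v\Big((\|\beta^*\|_0+1)\log(2p)+\log\frac e\varepsilon\Big).
\]
The claim follows from \eqref{eq:Qsparse}. Since $Q$ is a product measure, both parts apply to either choice of $\F$. \qed

\subsection{Proof of Theorem \ref{thm:random}}

The conditions on $\ell$ force $\Theta$ to have length at most $2\Lambda/L$. So $\hat R$ is bounded on $\C$, and Lemma \ref{lem:offset} applies with $\|\beta\|_*^2=L\sum_i(x_i^\top\beta)^2$.

Let $s=1/(232v)$. For $\beta,\beta'\in\C$ put $Z_i=\ell(Y_i,x_i^\top\beta)-\ell(Y_i,x_i^\top\beta')$. Then $|sZ_i|\le1/2$ and $\sum_iZ_i^2\le\frac v4\|\beta-\beta'\|_*^2$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, we have $\E e^{-sZ_i-s^2Z_i^2}\le e^{-s\E Z_i}$. By independence,
\[
\E\exp\Big\{s\big[R(\beta)-R(\beta')-\hat R(\beta)+\hat R(\beta')\big]-\frac{vs^2}4\|\beta-\beta'\|_*^2\Big\}\le1 .
\]
Apply Lemma \ref{lem:DV}(b) with reference measure $\pi\otimes Q$, setting the exponent to $-\infty$ outside $\C\times\C$. With probability at least $1-\varepsilon$, for all $P\in\F$,
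\[
\E_PR-\E_QR\le\E_P\hat R-\E_Q\hat R+\frac{\E_{P\otimes Q}\|\beta-\beta'\|_*^2}{928}+232v\Big(K_P+\log\frac1\varepsilon\Big).
\]
Define $W$ as in the proof of Theorem \ref{thm:main}, with $a=1$ and with $X$ the matrix with rows $x_i^\top$. Then
\[
\E_{P\otimes Q}\|\beta-\beta'\|_*^2=W+V(Q)\le2D+3V(Q).
\]
Combining this with \eqref{eq:offset} gives \eqref{eq:draw}. \qed

\subsection{Proof of Proposition \ref{prop:logistic}}

Let the first two rows of $X$ be $(-n,0)$ and $(0,-n)$, and let all other rows be $(1,1)$. Then $\|X\|_F\le2n$. Write $R_k$ for the risk under $\theta^0=X_k$. We show that $R_1(\beta)+R_2(\beta)\ge n/30$ for every $\beta\in\R^2$.

If $\beta_1+\beta_2\le1/2$, each of the last $n-2$ rows contributes at least $b''(1)/8\ge1/50$ to both risks. Their sum is then at least $(n-2)/25\ge n/30$. Otherwise one coordinate exceeds $1/4$, say $\beta_1$. Under $\theta^0=X_2$ we have $\theta^0_1=0$, so the first row contributes
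\[
\log\cosh(n\beta_1/2)\ge n/8-\log2\ge n/30
\]
to $R_2(\beta)$. The case $\beta_2>1/4$ is symmetric.

Thus, for every sample, $\E_{\hat\rho}R_1\ge n/60$ or $\E_{\hat\rho}R_2\ge n/60$. The two laws of the data coincide on the event $\{Y_1=Y_2=0\}$, which has probability at least $1/4$ under each. Hence, for some $k\in\{1,2\}$, the event $\{\E_{\hat\rho}R_k\ge n/60\}$ has probability at least $1/8$ under $\theta^0=X_k$. \qed

\end{document}
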